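# LIMIT POINTS OF RELAXED COMPLEMENTARITY FORMULATIONS OF ℓ₀-NORM OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse solutions can be sought by writing the ℓ₀-norm with complementarity constraints and relaxing these constraints. For linear inequalities, Feng, Mitchell, Pang, Shen and Wächter proved that every limit of local minimizers of the relaxation is a nondominated extreme point of its piece, the set of feasible points that vanish wherever the limit does. We replace these necessary conditions by a characterization. For ℓ₀-norm minimization over a closed convex semialgebraic set, and for generic weights $\gamma_j$, the limits are exactly the strict local maximizers of $\sum\gamma_j/|x_j|$ on their own pieces, the sum being taken over the support. No constraint qualification is needed. The result extends to smooth nonconvex semialgebraic constraints under a cone-continuity condition, and has a counterpart for a class of convex objectives on polyhedra. For ℓ₀-norm minimization over a polyhedron we treat all positive weights: we determine every local minimizer of the relaxation for small parameter values, and we prove that recognizing a limit point is NP-complete.

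**Key words:** *ℓ₀-norm minimization, complementarity constraints, relaxation, semialgebraic optimization*

**Mathematics Subject Classification:** *90C33, 90C46, 90C31, 90C60*

## 1 Introduction

The ℓ₀-norm $\|x\|_0$ counts the nonzero entries of a vector $x$. A basic problem of sparse optimization is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \|x\|_0\qquad\text{subject to}\quad Ax\ge b. \tag{1.1}$$

It is a special case of

$$\underset{x\in S}{\text{minimize}}\ \ f(x)+\sum_{j=1}^n\gamma_j\|x_j\|_0, \tag{1.2}$$

where, throughout the paper, $S\subseteq\mathbb R^n$ is closed, $f$ is continuously differentiable and $\gamma>0$. Feng, Mitchell, Pang, Shen and Wächter [10] expressed (1.2) through the constraints $\xi_jx_j=0$. Following Scholtes [19], they relaxed these constraints to obtain the problem NLP($\varepsilon$):

$$\begin{array}{ll}\underset{x,\ \xi}{\text{minimize}} & f(x)+\sum_j\gamma_j(1-\xi_j)\\ \text{subject to} & x\in S,\quad 0\le\xi_j\le1\quad\text{and}\quad-\varepsilon\le\xi_jx_j\le\varepsilon\quad\text{for all }j.\end{array} \tag{1.3}$$

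Their main results concern limits of local minimizers of NLP($\varepsilon$) as $\varepsilon\downarrow0$. For (1.1), such a limit $x^*$ is an extreme point of its piece. It is also nondominated, meaning that no feasible $y$ satisfies $|y|\le|x^*|$ and $|y|\ne|x^*|$ [10, Theorems 4.4 and 4.7]. An example in [10] shows that these conditions are not sufficient. For nonlinear data, [10, Theorem 4.9] gives second-order necessary conditions on the piece, assuming linear independence, convergent multipliers and strict complementarity.

Related work has concentrated on stationarity and local optimality for the sparse problem itself. Kanzow, Schwartz and Weiß [12] compared (1.2) with its unrelaxed reformulations, and Kanzow and Weiß [13] developed an exact penalty method. Le Thi et al. [15] studied the consistency of minimizers of continuous approximations of the ℓ₀-norm. For cardinality constraints, Branda et al. [5] proved stationarity of limits of a Scholtes-type relaxation, Bucher and Schwartz [6] found relaxed solutions near strict local minimizers, and Lämmel and Shikhman [14] matched the indices of nondegenerate stationary points. When $f=0$, however, every feasible point is a local minimizer of (1.2). Stationarity or local optimality for (1.2) then places no restriction on a limit. We know of no earlier characterization of the limits, even for (1.1).

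We show that the limits are selected by the function $\sum\gamma_j/|x_j|$, summed over the support. Theorem 2.2 gives a necessary and sufficient condition for generic $\gamma$ in two settings. In the first, $f=0$ and $S$ is semialgebraic and either convex or subject to a constraint qualification. In the second, $S$ is polyhedral and $f$ belongs to a class of convex functions containing the convex quadratics. Theorem 5.1 settles the case of a polyhedron with $f=0$ for every $\gamma$.

Negative powers have long been used as measures of sparsity [18], and the selection of global minimizers by a vanishing perturbation is classical [4]. The difficulty here is that local minimality need not survive a passage to the limit. We overcome it by a monotonicity argument. Our use of semialgebraic selections follows Drusvyatskiy, Ioffe and Lewis [9], who studied generic linear perturbations of a single function.

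Section 1.1 eliminates $\xi$, and Section 2 states the general results. Section 3 relates limit points to their pieces. Section 4 shows that local minimality is generically inherited by the limit. Section 5 treats linear inequalities, including the complexity of recognizing a limit and the expected number of limits for random data. Section 6 concludes.

### 1.1 An equivalent formulation

Define

$$\varphi_\varepsilon(t)\triangleq1-\frac{\varepsilon}{\max(\varepsilon,|t|)},\qquad F_\varepsilon(x)\triangleq f(x)+\sum_{j=1}^n\gamma_j\varphi_\varepsilon(x_j).$$

**Lemma 1.1.** *A pair $(x,\xi)$ is a local minimizer of NLP($\varepsilon$) if and only if $x$ is a local minimizer of $F_\varepsilon$ on $S$ and $\xi_j=1-\varphi_\varepsilon(x_j)$ for all $j$.*

*Proof.* For fixed $x$, the constraints on $\xi$ read $0\le\xi_j\le1-\varphi_\varepsilon(x_j)$. The objective is strictly decreasing in each $\xi_j$, so the upper bounds are attained at any local minimizer. The objective is at least $F_\varepsilon(x)$, with equality at these bounds. Since the bounds are continuous in $x$, both implications follow. □

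Let $\mathcal L(\gamma)$ be the set of *limit points*, that is, limits of sequences $x^k$ of local minimizers of $F_{\varepsilon_k}$ on $S$ with $\varepsilon_k\downarrow0$. We call $x^*$ a *full limit* if there are local minimizers $x(\varepsilon)$ for all small $\varepsilon>0$ such that $x(\varepsilon)\to x^*$.

## 2 Limit Points for the General Problem

Given $x^*\in S$, let $N$ be its support and $J$ the complement of $N$. The *piece* of $x^*$ and its solution set are

$$\mathcal P\triangleq\{x\in S:x_J=0\},\qquad \mathcal P_f\triangleq\operatorname*{argmin}_{x\in\mathcal P}f(x).$$

Thus $\mathcal P_f=\mathcal P$ if $f=0$. On the open set $\mathcal O\triangleq\{x:x_jx_j^*>0\text{ for }j\in N\}$, put

$$R(x)\triangleq\sum_{j\in N}\frac{\gamma_j}{|x_j|},\qquad g(x)\triangleq-\nabla R(x).$$

Then $g_j(x)=\gamma_j\operatorname{sgn}(x_j)/x_j^2$ for $j\in N$, and $g_J=0$. The function $R$ is strictly convex along every direction $d$ with $d_N\ne0$. On any compact subset of $\mathcal O$, for all small $\varepsilon$,

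$$F_\varepsilon(x)=f(x)+\sum_{j\in N}\gamma_j-\varepsilon R(x)+\sum_{j\in J}\gamma_j\varphi_\varepsilon(x_j). \tag{2.1}$$

Let $\mathcal M(\gamma)$ be the set of points $x^*\in S$ that belong to their own set $\mathcal P_f$ and are strict local maximizers of $R$ on it. We write $\gamma_{\min}\triangleq\min_j\gamma_j$.

**Definition 2.1.** The set $S$ is *admissible* if it is convex, or if both of the following conditions hold.

(i) $S=\{x:c_i(x)=0\ (i\in\mathcal E),\ c_i(x)\le0\ (i\in\mathcal I)\}$ for finitely many $C^2$ functions $c_i$.

(ii) For each $x^*\in S$, with active set $\mathcal A\subseteq\mathcal I$, the cones

$$K(x)\triangleq\Big\{\sum_{i\in\mathcal E\cup\mathcal A}\lambda_i\nabla_Nc_i(x):\lambda_i\ge0\text{ for }i\in\mathcal A\Big\}$$

have the property that $y^k\to x^*$, $v^k\in K(y^k)$ and $v^k\to v$ imply $v\in K(x^*)$.

Condition (ii) is the cone-continuity property of [3] for the constraints of the piece; compare the AS-regularity of [13]. It follows from either the Mangasarian–Fromovitz or the constant rank constraint qualification for those constraints [3].

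A property holds for *generic* parameter values if it holds outside a semialgebraic set with empty interior. Such a set is nowhere dense and has measure zero.

**Theorem 2.2.** *Assume one of the following.*

(A) *$f=0$, and $S$ is semialgebraic and admissible.*

(B) *$S=\{x:Ax\ge b\}$, and $f(x)=h(Ex)+q^Tx$ for a matrix $E$, a vector $q$, and a finite, differentiable, strictly convex function $h$.*

*Then the following statements hold.*

(a) *For every $\gamma>0$, each point of $\mathcal M(\gamma)$ is a full limit.*

(b) *If $S$ is convex, then for every $\gamma>0$ each $x^*\in\mathcal L(\gamma)$ belongs to $\mathcal P_f$ and solves*

$$\underset{x\in\mathcal P_f}{\text{minimize}}\ \ \sum_{j\in N}\frac{\gamma_j}{(x_j^*)^2}\,|x_j|. \tag{2.2}$$

*Under* (B), *$x^*$ is also an extreme point of $\mathcal P_f$.*

(c) *For generic $\gamma>0$, we have $\mathcal L(\gamma)=\mathcal M(\gamma)$, and this set is finite.*

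Case (A) includes constraints such as $\|Ax-b\|_2\le\delta$ and linear matrix inequalities. Case (B) includes $f=0$, all convex quadratics and the logistic loss.

When $f=0$, a point dominating $x^*$ would lie in $\mathcal P$ and have a smaller value in (2.2). Part (b) therefore contains Theorems 4.4 and 4.7 of [10]. It also identifies $x^*$ as a fixed point of a specific reweighted ℓ₁ scheme of the kind studied in [7].

The gain over the earlier conditions can be exponential. Let $f=0$, $\gamma=\mathbf 1$, and let $S$ be the product of $r$ copies of the segment

$$\{(x_1,x_2):x_1+2x_2=4,\ 0\le x_2\le1\}.$$

All $2^r$ points with blocks $(2,1)$ or $(4,0)$ are nondominated extreme points of their pieces. A block $(2,1)$ contributes $3/2$ to (2.2), and replacing it by $(4,0)$ lowers this to $1$. Hence the sparsest solution is the only limit point.

For nonconvex objectives we obtain a characterization by perturbing $f$ instead of $\gamma$.

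**Theorem 2.3.** *Let $f$ be $C^2$ and semialgebraic, let $S$ be semialgebraic and admissible, and fix $\gamma>0$. For generic $a\in\mathbb R^n$, the following holds when $f(x)$ is replaced by $f(x)-a^Tx$. The limit points are exactly the strict local minimizers of (1.2). They are finite in number, and each is a full limit.*

This complements [10, Theorem 4.9]. It requires generic semialgebraic data, but it needs neither linear independence nor assumptions on multipliers, and it concludes strict local optimality.

## 3 Piecewise Analysis

### 3.1 Stationarity on a piece

A point $\bar z\in Z$ is *proximally stationary* for a function $\psi$ on $Z$ if, for some $\rho>0$,

$$\psi(z)\ge\psi(\bar z)-\rho\|z-\bar z\|^2\qquad\text{for all }z\in Z\text{ with }\|z-\bar z\|\le1/\rho. \tag{3.1}$$

The inequality remains valid if $\rho$ is increased. The property is preserved by smooth changes of coordinates.

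**Proposition 3.1.** *Let $x^*\in\mathcal L(\gamma)$. Take $\psi=f$, or, if $f=0$, take $\psi=-R$.*

(a) *If $S$ is convex, then $\nabla\psi(x^*)^T(y-x^*)\ge0$ for all $y\in\mathcal P$.*

(b) *If $S$ is admissible and $\psi$ is $C^2$ near $x^*$, then $x^*$ is proximally stationary for $\psi$ on $\mathcal P$.*

*Proof.* Let $x^k\to x^*$ be local minimizers for $\varepsilon_k\downarrow0$. Put $\psi_k=f-\varepsilon_kR$ for the first choice of $\psi$, and $\psi_k=-R$ for the second. By (2.1), near $x^*$ the function $F_{\varepsilon_k}$ is the sum of a positive multiple of $\psi_k$, a constant, and the terms indexed by $J$. Moreover, $\nabla\psi_k(y^k)\to\nabla\psi(x^*)$ whenever $y^k\to x^*$.

For (a), consider $x^k+t(y-x^k)$ with $t\in[0,1]$. Its $J$-part is $(1-t)x_J^k$, so the terms indexed by $J$ do not increase with $t$. Local minimality gives $\nabla\psi_k(x^k)^T(y-x^k)\ge0$, and we let $k\to\infty$. For convex $S$, statement (b) follows from (a) and Taylor's theorem.

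Now suppose that (i) and (ii) of Definition 2.1 hold. With $x_J$ fixed at $x^k_J$, the point $x_N^k$ locally minimizes $\psi_k$ subject to the constraints $c_i$. We use the approximate KKT theorem [2]: arbitrarily near a local minimizer of a $C^1$ program, there are points at which the gradient of the Lagrangian is arbitrarily small. The multipliers of the inequalities are nonnegative, and they vanish for constraints inactive at the minimizer.

For large $k$, every constraint active at $x^k$ is active at $x^*$. We therefore obtain $y^k\to x^*$ and $v^k\in K(y^k)$ with $\nabla_N\psi_k(y^k)+v^k\to0$. By (ii), $-\nabla_N\psi(x^*)\in K(x^*)$. Let $\lambda$ be corresponding multipliers. The $C^2$ function $\psi+\sum\lambda_ic_i$ is at most $\psi$ on $\mathcal P$, equals $\psi$ at $x^*$, and has zero $N$-gradient there. Taylor's theorem gives (3.1). □

### 3.2 Existence of relaxed local minimizers

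For $S=\{x:Ax\ge b\}$ and $x^*\in S$, we use the notation

$$T\triangleq\{u:A_iu\ge0\text{ for all rows }i\text{ active at }x^*\},\qquad U\triangleq\{u\in T:\|u_J\|_\infty\le1\}. \tag{3.2}$$

*Proof of Theorem 2.2(a).* Let $x^*\in\mathcal M(\gamma)$. We first find $\nu\ge0$ and $\bar u$ with $\|\bar u_J\|_\infty\le1$ such that $x^*+\varepsilon\bar u\in S$ for small $\varepsilon$, and

$$f(x)\ge f(x^*)-\nu\|x_J\|_\infty\ \ \text{on }S,\qquad f(x^*+\varepsilon\bar u)=f(x^*)-\nu\varepsilon+o(\varepsilon). \tag{3.3}$$

Under (A), take $\nu=0$ and $\bar u=0$. Under (B), minimize $\nabla f(x^*)^Tu$ over $U$. The recession cone of $U$ is the tangent cone of $\mathcal P$ at $x^*$, on which this objective is nonnegative. So the linear program has a solution $\bar u$, with value $-\nu\le0$. By homogeneity, $\nabla f(x^*)^Tu\ge-\nu\|u_J\|_\infty$ on $T$. Convexity and differentiability of $f$ now give (3.3).

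Choose a closed ball $B\subset\mathcal O$ centered at $x^*$ such that $x^*$ is the only maximizer of $R$ on $B\cap\mathcal P_f$, and $2\nu\|x_J\|_\infty\le\gamma_{\min}$ on $B$. Let $x(\varepsilon)$ minimize $F_\varepsilon$ on $S\cap B$, and put $\tau=\|x_J(\varepsilon)\|_\infty$. Comparison with $x^*+\varepsilon\bar u$ in (2.1) yields

$$f(x(\varepsilon))-\varepsilon R(x(\varepsilon))+\gamma_{\min}\varphi_\varepsilon(\tau)\le f(x^*)-\nu\varepsilon-\varepsilon R(x^*)+o(\varepsilon). \tag{3.4}$$

Since $\tau\le\varepsilon+\tau\varphi_\varepsilon(\tau)$, the first part of (3.3) gives

$$f(x(\varepsilon))\ge f(x^*)-\nu\varepsilon-\tfrac12\gamma_{\min}\varphi_\varepsilon(\tau).$$

Consequently,

$$0\le\tfrac12\gamma_{\min}\varphi_\varepsilon(\tau)\le\varepsilon\,[R(x(\varepsilon))-R(x^*)]+o(\varepsilon). \tag{3.5}$$

As $R$ is bounded on $B$, we get $\varphi_\varepsilon(\tau)\to0$, and hence $\tau\to0$. Any accumulation point $y$ of $x(\varepsilon)$ thus lies in $B\cap\mathcal P$. By (3.4), $y\in\mathcal P_f$, and by (3.5), $R(y)\ge R(x^*)$. Hence $y=x^*$. For small $\varepsilon$, the point $x(\varepsilon)$ is therefore interior to $B$, and so it is a local minimizer on $S$. □

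### 3.3 Convex problems

*Proof of Theorem 2.2(b), and of (c) under (B).* Let $S$ be convex and $x^*\in\mathcal L(\gamma)$. Proposition 3.1(a) and the convexity of $f$ show that $x^*\in\mathcal P_f$. The objective of (2.2) is at least $g(x^*)^Tx$, with equality at $x^*$. So $x^*$ solves (2.2) provided that

$$g(x^*)^T(y-x^*)\ge0\qquad\text{for all }y\in\mathcal P_f. \tag{3.6}$$

Under (A), this is Proposition 3.1(a) with $\psi=-R$.

Under (B), strict convexity of $h$ shows that $\mathcal P_f$ is the polyhedron

$$\{x\in\mathcal P:Ex=Ex^*,\ q^Tx=q^Tx^*\}.$$

Let $d=y-x^*\ne0$ with $y\in\mathcal P_f$. Then $d_J=0$, and $f$ is constant on every line parallel to $d$. Let $x^k\to x^*$ be local minimizers of $F_{\varepsilon_k}$. For large $k$, the rows active at $x^k$ are active at $x^*$, so $d$ is a feasible direction at $x^k$. By (2.1), the function $t\mapsto F_{\varepsilon_k}(x^k+td)$ is strictly concave near $0$. It has a local minimum on $t\ge0$ at $t=0$, so its slope there is positive:

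$$g(x^k)^Td>0.$$

Passing to the limit gives (3.6). The strict inequality cannot hold for both $d$ and $-d$, so $x^*$ is an extreme point of $\mathcal P_f$. This proves (b).

Only finitely many points $x^*$ are extreme points of their own set $\mathcal P_f$, and they do not depend on $\gamma$. At each of them, the tangent cone of $\mathcal P_f$ is pointed and has finitely many nonzero generators $d$. Each equation $g(x^*)^Td=0$ is a nontrivial linear equation in $\gamma$.

Let $\gamma$ avoid these finitely many hyperplanes, and let $x^*\in\mathcal L(\gamma)$. By (3.6), $g(x^*)^Td>0$ for all generators $d$. Hence $g(x^*)^T(y-x^*)\ge\kappa\|y-x^*\|$ on $\mathcal P_f$ for some $\kappa>0$, which implies $x^*\in\mathcal M(\gamma)$. Together with (a), this proves (c) under (B). □

For linear inequalities, the conditions of [10] describe exactly what can be said without knowing the weights.

**Corollary 3.2.** *If $f=0$ and $S$ is polyhedral, then $\bigcup_{\gamma>0}\mathcal L(\gamma)$ is the set of nondominated points that are extreme points of their pieces.*

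*Proof.* One inclusion follows from Theorem 2.2(b). Conversely, let $x^*$ be nondominated and extreme in $\mathcal P$. By [10, Proposition 4.8], it minimizes $\sum w_j|x_j|$ on $S$ for some $w>0$. Thus $\sum_{j\in N}w_j\operatorname{sgn}(x_j^*)d_j\ge0$ on the tangent cone of $\mathcal P$. This cone is pointed, so a small change of $w$ makes the inequality strict for $d\ne0$. Taking $\gamma_j=w_j(x_j^*)^2$ for $j\in N$ gives $x^*\in\mathcal M(\gamma)$, and Theorem 2.2(a) applies. □

## 4 Convergence to Strict Local Solutions

On a curved piece, a stationary point of $R$ need not be a local maximizer, even for generic $\gamma$. A further argument is required. We use the following standard facts [8].

- Sets and functions defined by first-order formulas in semialgebraic data are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic function of one variable has one-sided limits.
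- Given finitely many semialgebraic sets and functions, there is a finite cylindrical cell decomposition in which each set is a union of cells and each function is $C^1$ on every cell of its domain.

The last fact implies that a countable semialgebraic set is finite. It also implies that a finite union of semialgebraic sets with empty interior has empty interior.

### 4.1 Local minimality in the limit

Let $Y\subseteq\mathbb R^p\times\mathbb R^l$ and $Z\subseteq\mathbb R^p$ be semialgebraic, with $p\ge1$. Let $G:Y\times(0,\infty)\to\mathbb R$ be semialgebraic, and let $\theta:\mathbb R^p\to\mathbb R$ be $C^1$ and semialgebraic. Put $\theta_a(z)\triangleq\theta(z)-a^Tz$.

Call $z^*$ an *$a$-limit* if there are $\varepsilon_k\downarrow0$ and local minimizers $(z^k,w^k)$ of $G(z,w,\varepsilon_k)-a^Tz$ on $Y$ with $z^k\to z^*$.

**Proposition 4.1.** *For generic $a\in\mathbb R^p$, every $a$-limit that lies in $Z$ and is proximally stationary for $\theta_a$ on $Z$ is a strict local minimizer of $\theta_a$ on $Z$.*

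*Proof.* The set of $a$ for which the assertion fails is semialgebraic. Suppose that it has an interior point. For $a$ in this set, select semialgebraically an offending point $\zeta(a)$ and a constant $\rho(a)$ for (3.1). On some open ball $B$, the map $\zeta$ is $C^1$ and $\rho$ is bounded. We may then take $\rho$ constant on $B$.

*Step 1: after shrinking $B$, the map $\zeta$ is monotone.* Let $\delta(a,\varepsilon)$ be the smaller of $1$ and the infimum of $\|z-\zeta(a)\|$ over all local minimizers $(z,w)$ for the parameters $(a,\varepsilon)$. This function is semialgebraic. For fixed $a\in B$, its lower limit as $\varepsilon\downarrow0$ is zero, so its limit is zero.

On $D=\{(a,\varepsilon)\in B\times(0,\infty):\delta(a,\varepsilon)<1\}$, select semialgebraically a local minimizer $(z,w)(a,\varepsilon)$ satisfying

$$\|z(a,\varepsilon)-\zeta(a)\|\le\delta(a,\varepsilon)+\varepsilon,$$

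together with a radius $r(a,\varepsilon)>0$ within which it is optimal.

Take a cell decomposition adapted to $D$, to $B\times\{0\}$ and to these selections, with $\varepsilon$ as the last coordinate. Over an open cell $C\subseteq B$, the cell directly above $C\times\{0\}$ has the form $\{a\in C,\ 0<\varepsilon<\eta(a)\}$, where $\eta$ is continuous and positive, or identically $\infty$. This cell meets $D$, so it lies in $D$. After shrinking $B$, the maps $z$, $w$ and $r$ are therefore continuous on $B\times(0,\varepsilon_0)$ for some $\varepsilon_0>0$.

Fix $\varepsilon<\varepsilon_0$. By continuity, each point of $B$ has a neighborhood such that, for $a$ and $a'$ in it, each of the two selected minimizers lies within the radius of optimality of the other. Adding the two optimality inequalities cancels $G$ and gives

$$(a-a')^T\big(z(a,\varepsilon)-z(a',\varepsilon)\big)\ge0.$$

Subdividing the segment $[a',a]$ extends this inequality to all $a,a'\in B$. Letting $\varepsilon\downarrow0$ shows that $\zeta$ is monotone. Its Jacobian $\zeta'$ therefore satisfies

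$$d^T\zeta'(a)d\ge0\qquad\text{for all }a\in B,\ d\in\mathbb R^p. \tag{4.1}$$

*Step 2: comparison along the image of $\zeta$.* By (3.1), the function

$$a'\mapsto\theta_a(\zeta(a'))+\rho\|\zeta(a')-\zeta(a)\|^2$$

has a local minimum at $a'=a$. Hence $(\theta\circ\zeta)'(a)=a^T\zeta'(a)$ on $B$. Fix $\bar a\in B$. For $a=\bar a+d\in B$, this identity and (4.1) give

$$\theta_{\bar a}(\zeta(a))-\theta_{\bar a}(\zeta(\bar a))=\int_0^1t\,d^T\zeta'(\bar a+td)\,d\;\mathrm dt\ \ge0. \tag{4.2}$$

*Step 3: comparison with all nearby points of $Z$.* We use a local form of Minty's parametrization [17]. Let $\tau=1/(2\rho)$. By (4.1), the map $d\mapsto\zeta(\bar a+d)+\tau d$ has a nonsingular Jacobian at $0$. By the inverse function theorem, every $z\in Z\setminus\{\zeta(\bar a)\}$ close to $\zeta(\bar a)$ can be written as

$$z=\zeta(a)+\tau d,\qquad a=\bar a+d\in B,\qquad 0<\tau\|d\|\le1/\rho.$$

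Applying (3.1) at $\zeta(a)$, and then (4.2), we obtain

$$\begin{aligned}\theta_{\bar a}(z)=\theta_a(z)+d^Tz&\ge\theta_a(\zeta(a))-\rho\tau^2\|d\|^2+d^T\zeta(a)+\tau\|d\|^2\\&=\theta_{\bar a}(\zeta(a))+\tfrac{\tau}{2}\|d\|^2\ >\ \theta_{\bar a}(\zeta(\bar a)).\end{aligned}$$

Thus $\zeta(\bar a)$ is a strict local minimizer, contrary to its selection. □

### 4.2 Application to NLP(ε)

*Proof of Theorem 2.2(c) under (A).* For $s\in\{-1,0,1\}^n$, let $\Gamma_s$ be the semialgebraic set of all $\gamma>0$ for which some point of $\mathcal L(\gamma)\setminus\mathcal M(\gamma)$ has sign vector $s$. By part (a), the equality in (c) follows once each $\Gamma_s$ is shown to have empty interior. The piece of the origin is a single point, so $\Gamma_0=\emptyset$.

Let $s\ne0$. This vector determines $N$, $J$ and $\mathcal O$. Fix $\gamma_J$, and introduce on $\mathcal O$ the smooth semialgebraic coordinates

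$$z_j=1/|x_j|\quad(j\in N),\qquad w=x_J.$$

Let $Y$ be the image of $S\cap\mathcal O$, and set

$$Z=\{z:(z,0)\in Y\},\qquad\theta=0,\qquad G(z,w,\varepsilon)=\varepsilon^{-1}\sum_{j\in J}\gamma_j\varphi_\varepsilon(w_j).$$

Formula (2.1) becomes $F_\varepsilon=\sum_{j\in N}\gamma_j+\varepsilon(G-\gamma_N^Tz)$. A point of $\mathcal L(\gamma)$ with sign vector $s$ therefore gives a $\gamma_N$-limit in $Z$. By Proposition 3.1(b), that limit is proximally stationary for $-\gamma_N^Tz=-R$. Proposition 4.1 shows that the point belongs to $\mathcal M(\gamma)$ for generic $\gamma_N$. Every slice of $\Gamma_s$ with fixed $\gamma_J$ thus has empty interior, and so does $\Gamma_s$.

Finally, a function on a subset of $\mathbb R^n$ has at most countably many strict local maximizers, since each is the unique maximizer in some ball with rational center and radius. The semialgebraic set $\mathcal M(\gamma)$ is therefore finite. □

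*Proof of Theorem 2.3.* Near $x^*$, leaving the piece increases the ℓ₀-term by at least $\gamma_{\min}$. So $x^*$ is a strict local minimizer of (1.2) exactly when it is a strict local minimizer of the smooth term on $\mathcal P$. This is automatic if $x^*=0$.

Fix a support $N\ne\emptyset$ and the subvector $a_J$. Apply Proposition 4.1 with

$$(z,w)=(x_N,x_J),\quad Y=S,\quad Z=\{z:(z,0)\in S\},\quad\theta(z)=f(z,0),\quad G=F_\varepsilon-a_J^Tw.$$

Together with Proposition 3.1(b), it shows that for generic $a_N$ every limit point with support $N$ is a strict local minimizer of the perturbed problem. Genericity in $a$ and finiteness follow as in the preceding proof.

The converse is a standard localization argument; compare [6, 15]. Absorb the linear term into $f$. As $\varepsilon\downarrow0$, the continuous functions $F_\varepsilon$ increase to the objective $F_0$ of (1.2). Suppose that $x^*$ is the only minimizer of $F_0$ on $S\cap B$, where $B$ is a closed ball centered at $x^*$. Let $x(\varepsilon)$ minimize $F_\varepsilon$ on $S\cap B$. For $\varepsilon\le\delta$ we have

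$$F_\delta(x(\varepsilon))\le F_\varepsilon(x(\varepsilon))\le F_0(x^*).$$

Every accumulation point $y$ thus satisfies $F_\delta(y)\le F_0(x^*)$ for all $\delta>0$, so $y=x^*$. Hence $x(\varepsilon)\to x^*$, and $x(\varepsilon)$ is a local minimizer on $S$ for small $\varepsilon$. □

Admissibility cannot be omitted from Theorem 2.2. Take $f=0$ and

$$S=\{x\in\mathbb R^2:x_2(x_1+x_2-1)=0\}.$$

The function $t\mapsto F_\varepsilon(1-t,t)$ decreases on $(0,\varepsilon)$. Its right derivative at $\varepsilon$ is $\gamma_2/\varepsilon-\gamma_1\varepsilon/(1-\varepsilon)^2$, which is positive for small $\varepsilon$. Thus $(1,0)\in\mathcal L(\gamma)\setminus\mathcal M(\gamma)$ for every $\gamma$.

Likewise, the linear perturbation cannot be omitted from Theorem 2.3. For $S=\mathbb R$ and $f(x)=-(x-1)^3$, the derivative of $F_\varepsilon$ is positive at $1$ and negative at any fixed point of $(0,1)$ when $\varepsilon$ is small. Hence $1$ is a limit point for every $\gamma$, although it is not a local minimizer of (1.2).

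## 5 Systems of Linear Inequalities

Throughout this section, $f=0$ and $S=\{x:Ax\ge b\}$. This is the setting of [10, Theorems 4.4 and 4.7].

### 5.1 Local minimizers for arbitrary weights

Fix $x^*\in S$, and let $U$ be the polyhedron in (3.2). Define

$$\sigma_p(u,d)\triangleq\sum_{j\in N}g_j(x^*)\,d_j\Big(-\frac{u_j}{x_j^*}\Big)^p,\qquad\sigma\triangleq(\sigma_0,\dots,\sigma_{|N|-1}),$$

with $0^0=1$. Write $\sigma\succ0$ if $\sigma\ne0$ and its first nonzero entry is positive. Let

$$V(x^*)\triangleq\{u\in U:\ \sigma(u,u'-u)\succ0\ \text{ for all }u'\in U\text{ with }u'_N\ne u_N\}.$$

This set does not depend on $\varepsilon$.

**Theorem 5.1.** *For all $A$, $b$ and $\gamma>0$, the set $\mathcal L(\gamma)$ is finite and equals $\{x^*\in S:V(x^*)\ne\emptyset\}$. Each $V(x^*)$ is a union of bounded faces of $U$. For all sufficiently small $\varepsilon>0$, the set of all local minimizers of $F_\varepsilon$ on $S$ is*

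$$\bigcup_{x^*\in\mathcal L(\gamma)}\big(x^*+\varepsilon V(x^*)\big). \tag{5.1}$$

*Proof.* Finiteness follows from Theorem 2.2(b). Fix $x^*\in S$. Choose an open ball $W$ with center $x^*$ and radius $\delta$, with closure in $\mathcal O$, such that

$$S\cap W=(x^*+T)\cap W\quad\text{and}\quad\kappa\delta^2<\gamma_{\min},\qquad\text{where }\kappa\triangleq\sup_W\|g\|.$$

Let $\varepsilon\le\delta$ be small enough for (2.1) to hold on $W$.

*Step 1: in $W$, the local minimizers of $F_\varepsilon$ on $S$ are the local maximizers of $R$ on $x^*+\varepsilon U$.* Suppose that $x\in S\cap W$ has $|x_j|>\varepsilon$ for some $j\in J$. The derivative of $F_\varepsilon$ at $x$ in the feasible direction $x^*-x$ is at most

$$\varepsilon\kappa\delta-\varepsilon\gamma_j/|x_j|\le\varepsilon(\kappa\delta-\gamma_{\min}/\delta)<0.$$

Every local minimizer in $W$ therefore belongs to $x^*+\varepsilon U$. On $(x^*+\varepsilon U)\cap W$, the function $F_\varepsilon+\varepsilon R$ is constant. This proves one inclusion.

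Conversely, let $x\in W$ locally maximize $R$ on $x^*+\varepsilon U$. Let $y\in S$ be close to $x$, and put $\tau=\max(\varepsilon,\|y_J\|_\infty)$. The point $y'=x^*+(\varepsilon/\tau)(y-x^*)$ lies in $(x^*+\varepsilon U)\cap W$ and tends to $x$ as $y\to x$. Since $\|y-y'\|\le(1-\varepsilon/\tau)\delta$,

$$F_\varepsilon(y)-F_\varepsilon(y')\ge(1-\varepsilon/\tau)(\gamma_{\min}-\varepsilon\kappa\delta)\ge0.$$

Hence $F_\varepsilon(y)\ge F_\varepsilon(y')\ge F_\varepsilon(x)$.

*Step 2: for small $\varepsilon$, these points form the set $x^*+\varepsilon V(x^*)$.* Let $Q=\{u_N:u\in U\}$. For $v\in Q$, let $C(v)$ be the polyhedral cone generated by $Q-v$. A point $x=x^*+\varepsilon u\in W$ with $u\in U$ locally maximizes $R$ on $x^*+\varepsilon U$ if and only if

$$g_N(x)^Td>0\qquad\text{for all }d\in C(u_N)\setminus\{0\}. \tag{5.2}$$

Necessity follows from the strict convexity of $R$ in $x_N$. Sufficiency follows from a first-order expansion, because $C(u_N)$ is closed and $R$ depends only on $x_N$. On the other hand, $u\in V(x^*)$ if and only if

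$$\sigma(u,d)\succ0\qquad\text{for all }d\in C(u_N)\setminus\{0\}. \tag{5.3}$$

Each of (5.2) and (5.3) forces $C(u_N)$ to be pointed, so that $v=u_N$ is a vertex of $Q$. At a vertex, each condition need only be checked on finitely many nonzero generators $d$ of $C(v)$. For these finitely many pairs $(v,d)$ and small $\varepsilon$,

$$g_N(x^*+\varepsilon u)^Td=\sum_{j\in N}\frac{g_j(x^*)\,d_j}{(1+\varepsilon v_j/x_j^*)^2}=\sum_{p=0}^\infty(p+1)\,\sigma_p(u,d)\,\varepsilon^p.$$

The sequence $(\sigma_p)$ satisfies the linear recurrence with characteristic polynomial $\prod_{j\in N}(t+v_j/x_j^*)$. If its first $|N|$ terms vanish, then all terms vanish. Otherwise, the first nonzero term determines the sign of the series for small $\varepsilon$. Thus (5.2) and (5.3) are equivalent for all $\varepsilon$ below a threshold independent of $u$.

We have also shown that $V(x^*)$ is a union of sets $\{u\in U:u_N=v\}$, where $v$ is a vertex of $Q$. These are bounded faces of $U$. Hence $x^*+\varepsilon V(x^*)\subset W$ for small $\varepsilon$, which completes Step 2. In particular, $x^*\in\mathcal L(\gamma)$ if and only if $V(x^*)\ne\emptyset$.

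*Step 3: there are no other local minimizers.* Let $x$ be any local minimizer for some $\varepsilon\le1$. Let $I$ be the set of its active rows, and put $H=\{j:|x_j|>\varepsilon\}$. If $A_{IH}d=0$ for some $d\ne0$, then $F_\varepsilon$ is strictly concave on a feasible segment with midpoint $x$, which is impossible. So $A_{IH}$ has full column rank. There are finitely many pairs $(I,H)$, and the relations

$$A_{IH}x_H=b_I-A_{IH^c}x_{H^c},\qquad\|x_{H^c}\|_\infty\le1$$

bound $x$ independently of $\varepsilon$. By compactness, for small $\varepsilon$ all local minimizers lie in the balls $W$ around the finitely many points of $\mathcal L(\gamma)$. This proves (5.1). □

In particular, every limit point is a full limit. For small $\varepsilon$, every local minimizer $x$ lies within $O(\varepsilon)$ of a limit point whose support is exactly $\{j:|x_j|>\varepsilon\}$.

### 5.2 Complexity of recognizing a limit point

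Extremality and nondominance can be tested by linear programming. The next result shows that, unless P = NP, no test running in polynomial time can characterize the limit points for all weights.

**Theorem 5.2.** *Given rational $A$, $b$, $\gamma>0$ and $x^*\in S$, deciding whether $x^*\in\mathcal L(\gamma)$ is NP-complete. This remains true for $\gamma=\mathbf 1$ and $x^*=(1,\dots,1,0)$.*

*Proof.* By Theorem 5.1, a nonempty set $V(x^*)$ contains a vertex $u$ of $U$, and such a vertex has polynomial size. Given $u\in U$, put $U_0=U$ and

$$U_{p+1}=\{u'\in U_p:\sigma_p(u,u'-u)=0\}.$$

Then $u\in V(x^*)$ exactly when $\sigma_p(u,u'-u)\ge0$ on $U_p$ for each $p<|N|$, and $u'_N=u_N$ on $U_{|N|}$. These conditions are checked by polynomially many linear programs of polynomial size. The problem is therefore in NP.

For hardness, we use the NP-complete problem of deciding whether a graph on $r\ge1$ nodes has a vertex cover of size at most $\beta$ [11]. Let $C$ be the cone of all $(y,s,t)\in\mathbb R^r\times\mathbb R\times\mathbb R$ satisfying

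$$\begin{gathered}-t\le y_i\le3t\ \text{ for each node }i,\qquad s\ge t-y_i-y_j\ \text{ for each edge }ij,\\ s\ge-t,\qquad s\ge\sum_{i=1}^r(y_i+t)-(4\beta+1)t.\end{gathered}$$

Define the injective linear map

$$u(y,s,t)=(2y,\ s,\ -2y,\ -s,\ -t,\ t)\in\mathbb R^{2r+4}.$$

Take $x^*=(1,\dots,1,0)$, $\gamma=\mathbf 1$ and $S=x^*+u(C)$. An inequality description of $S$ can be written down in polynomial time, and $U=u(C\cap\{t\le1\})$. At the point $u(y,s,t)$, in the direction $u(\Delta y,\Delta s,\Delta t)$, we have

$$\sigma_0=-\Delta t,\qquad\sigma_1=-8y^T\Delta y-2s\,\Delta s-t\,\Delta t.$$

Suppose that there is a cover of size at most $\beta$. Set $y_i=3$ on the cover and $y_i=-1$ elsewhere, and let $s=-1$ and $t=1$. This gives a point of $U$. For the direction toward any other point of $U$, we have $\Delta t\le0$. If $\Delta t<0$, then $\sigma_0>0$. If $\Delta t=0$, then the products $y_i\Delta y_i$ and $s\Delta s$ are all nonpositive and at least one is negative, so $\sigma_1>0$. Hence $V(x^*)\ne\emptyset$.

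Conversely, let $u(y,s,t)\in V(x^*)$. Since $U$ contains points with $t=1$, the condition $\sigma_0\ge0$ forces $t=1$. The direction $(0,1,0)$ is feasible and has $\sigma_0=0$, so $\sigma_1\ge0$ gives $s\le0$. If $y_i<3$, the direction $(e_i,1,0)$ is also feasible, which gives $y_i\le-s/4\le1/4$.

Every edge $ij$ satisfies $y_i+y_j\ge1-s\ge1$. Hence $\{i:y_i=3\}$ is a cover. Four times its size is at most $\sum_i(y_i+1)\le4\beta+1$, so its size is at most $\beta$. Theorem 5.1 completes the reduction. □

In these instances, the piece of $x^*$ is the ray with direction $u(0,1,0)$, along which $R$ increases near $x^*$. Thus $x^*\notin\mathcal M(\mathbf 1)$. The instances having a cover show that genericity cannot be omitted from Theorem 2.2(c).

### 5.3 Random problems

The characterization also allows the limit points to be counted. We use the classical sign-reversal argument for random polyhedra [16].

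**Proposition 5.3.** *Suppose that $(A,b)\in\mathbb R^{m\times(n+1)}$ has a density, and that its distribution is unchanged when any row is multiplied by $-1$. For fixed $\gamma>0$, the expected number of limit points with exactly $k$ nonzero entries is*

$$2^{-m}\binom mk\binom nk.$$

*Proof.* The origin is a limit point exactly when $b\le0$, which has probability $2^{-m}$. Let $k\ge1$. By Theorem 2.2(b), a limit point with support $N$ of size $k$ solves $A_{IN}x_N=b_I$ for some set $I$ of $k$ rows.

For each pair $(I,N)$, the following hold almost surely:

- $A_{IN}$ is nonsingular;
- the solution $x$, extended by zeros, has support $N$ and active set $I$;
- the vector $\lambda=A_{IN}^{-T}g_N(x)$ has no zero entry.

For the last assertion, note that $(A_{IN},x_N)$ has a density, and that for fixed $x_N$ the exceptional matrices form a null set.

If $x$ is feasible, the tangent cone of its piece is given by $A_{IN}d\ge0$, and $g_N(x)^Td=\lambda^TA_{IN}d$. By (3.6) and Theorem 2.2(a), $x$ is a limit point exactly when the $m$ numbers $\lambda_i$ ($i\in I$) and $A_ix-b_i$ ($i\notin I$) are positive. Reversing row $i$ leaves $x$ unchanged and reverses only the $i$th of these numbers. This event therefore has probability $2^{-m}$. Summing over $(I,N)$ proves the formula. □

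These expected counts are proportional to a hypergeometric distribution with mean $mn/(m+n)$. For $m=300$ and $n=1000$, the mean is about $231$. On random problems of this size, with additional bounds on the variables, the nonlinear programming solvers in [10, Table 2] returned on average between $46$ and $65$ nonzero entries. The comparison suggests, but does not prove, that local optimality for the relaxation explains only part of their success.

## 6 Conclusions and Outlook

We have characterized the limits of local minimizers of the relaxed half-complementarity formulation in three situations. Under (A) or (B) and for generic weights, they are the strict local maximizers of $\sum_{j\in N}\gamma_j/|x_j|$ on the solution sets of their pieces. For a $C^2$ semialgebraic objective with a generic linear term, on an admissible semialgebraic set, they are the strict local minimizers of the original problem. For ℓ₀-norm minimization over a polyhedron, formula (5.1) holds for all positive weights, and membership in the limit set is NP-complete.

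A characterization for exceptional weights on nonpolyhedral sets remains open. It would also be of interest to determine which limit points are reached by particular solvers.
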